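# Sharp Measurement Thresholds for Thresholding Pursuits: Constant Amplitude Signals Are Not the Hardest

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Gaussian measurements subspace pursuit (SP), hard thresholding pursuit (HTP) and subspace thresholding pursuit (STP) need to reconstruct a fixed $s$-sparse signal in $\mathbb R^N$, when $s$ and $L=\ln(N/s)$ tend to infinity. Firstly, on constant amplitude signals all three have a sharp threshold at $2sL-1.341\ldots\, s\sqrt L$, strictly below that of $\ell_1$ minimization. Secondly, these signals are not the hardest ones, contrary to common belief. After one entry is enlarged, HTP and STP need $2\sqrt2\,sL$ measurements for every step size, and SP needs $2.93\,sL$, while $\ell_1$ minimization still needs only about $2sL$. Finally, the constant $2\sqrt2$ is sharp: above it, suitably tuned HTP reconstructs every sparse signal to any prescribed accuracy. STP with unit step size does so above $3sL$.

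## I. Introduction

Compressed sensing asks for an $s$-sparse signal $x\in\mathbb R^N$ given $y=\Phi x$, where $\Phi\in\mathbb R^{m\times N}$ and $m\ll N$. For Gaussian $\Phi$, the cost of $\ell_1$ minimization,
$$\min\|z\|_1\quad\text{s.t.}\quad \Phi z=y,$$
is known precisely. It reconstructs a fixed signal from about $2s\ln(N/s)$ measurements, whatever the amplitudes are [4], [5].

Much less is known about greedy algorithms that repeatedly revise a support of size $s$. These include SP [2], HTP [3], and their combination STP, introduced by Song, Xia and Liu [1].

On the theoretical side, the restricted isometry property gives sufficient conditions with large constants [1], [6]. Guarantees for a fixed signal were obtained for iterative hard thresholding in [7] and for a graded variant of HTP in [8], without matching lower bounds. For orthogonal matching pursuit, which never discards an index, $2s\ln(N-s)$ measurements suffice [9]. The $\ell_1$ threshold can be improved by reweighting for certain amplitude distributions [12], and by message passing with nonconvex denoisers [13]. Those analyses do not apply to SP, HTP or STP.

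On the empirical side, constant amplitude signals with random signs (CARS signals) are the accepted worst case. Maleki and Donoho [10] found them approximately least favorable and tuned algorithms on them; see also [2], [11]. The simulations in [1] show STP outperforming $\ell_1$ minimization on CARS signals when $m/N$ is small. This was interpreted there as better worst-case performance.

We prove that, as $m/N\to0$, the advantage on CARS signals is real but is not a worst-case advantage. Table I summarizes the results. To our knowledge they give the first sharp fixed-signal thresholds for these algorithms.

**Table I.** Thresholds for $m$, with $L=\ln(N/s)$ and step size $\mu$.

| Algorithm | CARS signals, up to $o(s\sqrt L)$ | Hardest signal, in units of $sL$ |
|---|---|---|
| $\ell_1$ minimization | $2sL$ | $2$ |
| SP | $2sL-1.341\,s\sqrt L$ | at least $2.931$ |
| STP, $\mu=1$ | $2sL-1.341\,s\sqrt L$ | between $2\sqrt2$ and $3$ |
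| STP, $\mu>1$ | $2sL-1.341\,s\sqrt L$ | at least $2\sqrt2$ |
| HTP, $\mu=1$ | $2sL-1.341\,s\sqrt L$ | between $2\sqrt2$ and $2.932$ |
| HTP, $0.71\le\mu\le0.97$ | not determined here | exactly $2\sqrt2=2.828\ldots$ |

The proofs start from the Gaussian conditioning technique of [14], [15], which was applied to message passing with sublinear sparsity in [16]. The new ingredient is a deterministic model of the wrongly selected columns, in which every least squares step can be solved explicitly.

*Notations.* The columns of $\Phi$ are $\varphi_i$, its transpose is $\Phi^*$, and $\|\cdot\|$ is the Euclidean or operator norm. The vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere. The set $\operatorname{top}(v)$ indexes the $s$ entries of $v$ of largest magnitude. The vector $\operatorname{LS}(T)$ minimizes $\|y-\Phi z\|$ over $z$ supported on $T$. We fix $S\supseteq\operatorname{supp}(x)$ with $|S|=s$. The real root of $b+b^3=1$ is $b_0=0.6823\ldots$.

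Section II describes the algorithms and states the theorems. Section III discusses the mechanism and the limitations, and Section IV concludes. All proofs are in the appendix.

## II. Algorithm Description and Theoretical Analyses

### A. Algorithm Description

Each algorithm starts from $S^0=\emptyset$ and $x^0=0$. Its $n$-th iteration chooses a set $S^n$ as follows and returns $x^n=\operatorname{LS}(S^n)$.

**HTP$_\mu$.** Take $S^n=\operatorname{top}\big(x^{n-1}+\mu\Phi^*(y-\Phi x^{n-1})\big)$.

**SP.**
1. Identify $\Delta=\operatorname{top}\big(\Phi^*(y-\Phi x^{n-1})\big)$.
2. Merge: $\tilde S^n=S^{n-1}\cup\Delta$ and $\tilde x=\operatorname{LS}(\tilde S^n)$.
3. Prune: $U=\operatorname{top}(\tilde x)$.
4. Take $S^n=U$.

**STP$_\mu$.** Perform steps 1–3 of SP, put $u=\tilde x_U$, and take $S^n=\operatorname{top}\big(u+\mu\Phi^*(y-\Phi u)\big)$.

We consider any sequence of problems with
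$$s\to\infty,\qquad L=\ln(N/s)\to\infty,\qquad \frac{m}{sL}\to C\in(0,\infty).$$
The ratio $s/N$ may tend to zero arbitrarily slowly. The entries of $\Phi$ are independent $\mathcal N(0,1/m)$ variables, and $x\ne0$ does not depend on $\Phi$. "With high probability" (w.h.p.) means with probability tending to one.

### B. The Theoretical Guarantee

Call the signals *spread* if they have exactly $s$ nonzero entries and, for each $\varepsilon>0$, the $\lceil\varepsilon s\rceil$ smallest of these carry a fraction of $\|x\|^2$ that is bounded away from zero. This covers CARS signals, typical Gaussian signals, and the signals of Theorem 2.

**Theorem 1.** *Consider either*

*(a) HTP$_\mu$ with $C>2\sqrt2$ and $\frac12\le\mu^2<\frac{C^3}{2C^2+8}$, or*

*(b) STP$_1$ with $C>3$.*

*There is $\rho=\rho(C)<1$ such that, for arbitrary $s$-sparse signals and every fixed $n\ge1$, w.h.p.*
$$\|x-x^n\|\le2\rho^{\,n-2}\|x\|.$$
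*If the signals are spread, then w.h.p. $x^n=x$ for all sufficiently large $n$.*

Part (a) allows every $\mu\in[0.71,0.97]$ when $C>2\sqrt2$. It allows $\mu=1$ when $C>2/b_0=2.931\ldots$.

### C. The Hardest Signals

An *$a$-spiked signal* has $s-1$ entries of magnitude $1$ and one entry of magnitude $a\sqrt s$. An algorithm *stalls* if $|S^n\cap S|/s\to0$ in probability for every fixed $n$.

**Theorem 2.**

*(a) If $C<2\sqrt2$ and $\mu>0$, there is $a>0$ such that HTP$_\mu$ and STP$_\mu$ stall on $a$-spiked signals.*

*(b) If $C<2/b_0$, there is $a>0$ such that SP stalls on $a$-spiked signals. If also $C>2\sqrt2$, then for every $\mu\ge1$, STP$_\mu$ reconstructs these same signals exactly w.h.p.*

*(c) If $s\ln L=o(L)$, then w.h.p. HTP$_\mu$ in (a) and SP in (b) satisfy $|S^n\cap S|=1$ for all $n\ge1$ simultaneously.*

Hence the worst-case constant of optimally tuned HTP is exactly $2\sqrt2$, and no step size lets STP go below it. At the threshold, the spike used in (a) carries the fraction $\sqrt2-1$ of the energy.

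### D. Constant Amplitude Signals

Let $\mathcal F$ be the standard normal distribution function, and put
$$c_*=2\sqrt2\,\mathcal F^{-1}(b_0)=1.341\ldots.$$

**Theorem 3.** *Let $x$ have $s$ nonzero entries, all equal to $\pm1$, and let $m=2sL-(c+o(1))s\sqrt L$. Consider SP, HTP$_1$, or STP$_\mu$ with $\mu\ge1$.*

*(a) If $c<c_*$, the algorithm reconstructs $x$ exactly w.h.p.*

*(b) If $c>c_*$, then for every fixed $n$, w.h.p. $\|x-x^n\|^2\ge\frac23\|x\|^2$.*

*(c) If $c>0$, then w.h.p. $x$ is not an $\ell_1$ minimizer.*

## III. Discussions

Put $b=2/C$. A wrong column is selected because it leans toward the residual. One such column has little effect, but $s$ of them absorb a constant fraction of the energy of the missing entries.

Suppose the missing entries are flat, and the fraction $k$ of their energy survives least squares. They then outrank fresh wrong columns exactly when $k>b$. A spike lets the algorithm fill its support with wrong columns before the flat entries become visible. Replacing these columns by fresh ones changes $k$ to $1-\frac b{1+b}k$. The fixed point $\frac{1+b}{1+2b}$ exceeds $b$ exactly when $C>2\sqrt2$.

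SP can refuse this replacement, while the extra thresholding step of STP forces it. This accounts for Theorem 2(b).

The results have the following limitations.

- For $\mu=1$, the worst-case constants are only bracketed. For SP, and for STP with $\mu\ne1$, only lower bounds are proved.
- Outside Theorem 2(c), failure is proved for an arbitrary but fixed number of iterations.
- Our bound on the model error is of order $\sqrt{\ln L/L}$, so the constants should not be read as predictions for small problems. In particular, we do not explain the benefit of $\mu>1$ observed at moderate sizes in [1].

## IV. Conclusion

In the strongly undersampled regime, SP, HTP and STP need fewer measurements than $\ell_1$ minimization on CARS signals. On their hardest signals they need at least $\sqrt2$ times as many, and tuned HTP attains this factor. Worst-case comparisons of greedy algorithms should therefore include spiked signals.

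## Appendix

Throughout, $\theta=\sqrt{2L/m}$ and $b=\lim s\theta^2=2/C$. By changing signs of columns we assume $x\ge0$. Unless stated otherwise, $\|x\|=1$.

### A. Some Technical Lemmas

We use the standard bound [18]: the singular values of an $m\times\ell$ matrix with independent $\mathcal N(0,1/m)$ entries, $\ell\le m$, lie within $\sqrt{\ell/m}+\tau$ of $1$ with probability at least $1-2\exp(-m\tau^2/2)$. The first lemma adapts the usual restricted isometry arguments [2], [3].

**Lemma 1.** *There is $\Lambda=\Lambda(C,\mu)$ such that w.h.p., for all $n\ge1$,*
$$\|x-x^n\|\le\Lambda\min\big\{\|x-x^{n-1}\|,\ \|x_{S\setminus S^n}\|,\ \|x_{S\setminus\tilde S^n}\|\big\},$$
*where the last term is omitted for HTP. For spread signals there is $\eta>0$ such that w.h.p. the following holds: if $\|x-x^n\|\le\eta$ for some $n\ge1$, then the iterates eventually equal $x$.*

*Proof.* For some constant $\Lambda_0$, w.h.p. $\Lambda_0^{-1}\|v\|\le\|\Phi v\|\le\Lambda_0\|v\|$ for all $3s$-sparse $v$. The upper bound is a union bound over $\exp(O(sL))$ supports. The lower bound follows from a net argument and the estimate $\Pr(\|\Phi v\|\le\tau)\le(2\tau)^m$ for unit $v$.

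Consequently $\|x-\operatorname{LS}(T)\|\le\Lambda_0^2\|x_{S\setminus T}\|$ when $|T|\le2s$. If $T=\operatorname{top}(z)$, then $\|x-z_T\|\le2\|(x-z)_{S\cup T}\|$. For $z=u+\mu\Phi^*\Phi(x-u)$ with $u$ being $s$-sparse, the last norm is at most $(1+\mu\Lambda_0^2)\|x-u\|$. These estimates give the first assertion.

Given $\delta>0$, a union bound provides $\varepsilon>0$ such that w.h.p. $\|\Phi_T^*\Phi_T-I\|\le\delta$ whenever $|T\setminus S|\le2\varepsilon s$. Let $M=S\setminus S^n$ and $M^+=S\setminus S^{n+1}$. If $\|x_M\|\le\eta$ with $\eta$ small, then spreadness and the first assertion give $|M|,|M^+|\le\varepsilon s$. The normal equations then show that, on $S\cup S^n\cup Y$ for any $|Y|\le\varepsilon s$, both $x-x^n$ and $\Phi^*(y-\Phi x^n)$ equal $x_M$ up to an error of norm $O(\delta)\|x_M\|$.

For SP and STP, compare the correlations on $M\setminus\Delta$ with those on a set $Y\subseteq\Delta\setminus M$ of the same size. This gives $\|x_{M\setminus\Delta}\|=O(\delta)\|x_M\|$. For HTP, compare $M^+$ with $Y=S^{n+1}\setminus S$, which gives $\min(1,\mu)\|x_{M^+}\|=O(\delta)\|x_M\|$. For small $\delta$ we obtain $\|x_{M^+}\|\le\frac12\|x_M\|$ in every case. Thus $M$ is eventually empty. ∎

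Call each multiplication by $\Phi^*$ a *round*, and fix the number $K$ of rounds. Let $w_j$ be the normalized residual used in round $j$. If that residual is zero, $x$ has been found and we put $w_j=w_1$.

The *pool* $P_j$ consists of the $s$ indices outside $S\cup P_1\cup\dots\cup P_{j-1}$ with the largest $|\langle\varphi_i,w_j\rangle|$. Change the signs of these columns so that the inner products are positive. Until $x$ is found, everything selected in round $j$ lies in $S\cup P_1\cup\dots\cup P_j$. Put $J=P_1\cup\dots\cup P_K$.

**Lemma 2.** *Let $G$ have the columns $\varphi_i$ for $i\in S$ and $\varphi_i-\theta w_j$ for $i\in P_j$, $j\le K$. Then w.h.p. $\|G^*G-I\|=O(\sqrt{\ln L/L})$.*

*Proof.* Choose orthonormal vectors successively so that the span $V_j$ of the first $j$ contains $w_1,\dots,w_j$. Reveal $\Phi_S$ first. In round $j$, reveal the $j$-th coordinate of every unrevealed column. This determines $P_j$, whose columns we then reveal completely.

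Given the past, the components in $V_j^\perp$ of unrevealed columns remain independent Gaussian vectors. Multiply the successively revealed coordinates by $\sqrt m$, and complete them by independent normal variables once a column has joined a pool. This produces independent standard Gaussian vectors $\xi_i\in\mathbb R^K$, $i\notin S$.

Let $\Lambda_1=K+3$. The chi-square tail bound and Markov's inequality give, w.h.p.,
$$\sum_{i\notin S}\big(\|\xi_i\|^2-2L-\Lambda_1\ln L\big)_+\le s.$$
Put $\tau^2=2L-\Lambda_1\ln L$. For a fixed unit vector $w\in\mathbb R^K$, the expected number of $i$ with $\langle\xi_i,w\rangle\ge\tau$ and $\|\xi_i\|\le\tau+2$ is at least a constant times $sL$. Apply Chernoff's bound on a $1/L$-net. W.h.p., every unit vector $w$ has at least $Ks$ indices with $\langle\xi_i,w\rangle\ge\sqrt{2L}-O(\ln L/\sqrt L)$.

All members of $P_j$ therefore satisfy this bound for $w_j$, written in these coordinates. Expanding the square gives
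$$\sum_{i\in P_j}\|\xi_i-\sqrt{2L}\,w_j\|^2=O(s\ln L).$$
So the components in $V_j$ of the columns of $G$ indexed by $P_j$ have total squared norm $O(\ln L/L)$. Replace them by independent Gaussian components, whose total squared norm is $O(1/L)$ w.h.p. The result is an $m\times(K+1)s$ Gaussian matrix, with singular values $1+O(L^{-1/2})$ w.h.p. ∎

**The limit model.** By induction, $w_j=Gf_j$ for a vector $f_j$ supported on $S\cup P_1\cup\dots\cup P_{j-1}$, and $\|f_j\|\to1$. For $i\in P_j$, call $f^{(i)}=f_j$ the *direction* of $i$.

Give every index the mass $\theta^2$ and divide all vector entries by $\theta$. Vectors become functions on $S\cup J$ with unchanged norms, and $S$ and each pool have limiting mass $b$. We have exactly $\Phi_{S\cup J}=GB$, where
$$Bz=z+\sum_j\Big(\int_{P_j}z\Big)f_j,\qquad (B^*v)(i)=\begin{cases}v(i),&i\in S,\\ v(i)+\langle f^{(i)},v\rangle,&i\in J.\end{cases}$$
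Since $B-I$ is bounded and $(B-I)^{K+1}=0$, both $B$ and $B^{-1}$ are bounded.

It suffices to argue along an arbitrary sequence of matrices satisfying Lemmas 1 and 2. By passing to subsequences, we assume that the finitely many bounded scalars below converge, and we denote their limits by the same letters. From now on:

- $v=v'$ means $\|v-v'\|\to0$;
- "$v\le v'$ on $T$" means $\|(v-v')_+1_T\|\to0$.

In this sense all iterates, residuals and scores below are bounded step functions on $J$, and are bounded by a multiple of $x$ on $S$. We may thus ignore any set for which both its mass and the norm of $x$ on it tend to zero.

A *block* is a subset of $J$ whose members have a common direction. That direction vanishes on the block. The algorithms obey three rules.

**(R1)** The residual of $z$ is $x-Bz$, and its correlations are $B^*(x-Bz)$. A function supported on $T$ equals $\operatorname{LS}(T)$ if these correlations vanish on $T$. This follows from Lemma 2 and the boundedness of $B^{-1}$.

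**(R2)** The set $\operatorname{top}(z)$ has mass $b$ and a finite cutoff $\tau$, with $|z|\ge\tau$ on it and $|z|\le\tau$ off it. If $|z|\ge\tau_0$ on a set of mass $b$, we can take $\tau\ge\tau_0$.

**(R3)** Consider a round with residual $v\ne0$ and score $z=u+\mu B^*v$. Where $u$ and $v$ vanish on $J$, the score is $\mu\langle f^{(i)},v\rangle$, of magnitude at most $\mu\|v\|$. The new pool attains this value. Suppose $|z|<\mu\|v\|$ on the rest of $J$. Then either all of $S$ is selected, or the cutoff is $\mu\|v\|$ and the selected part of $J$ is a block with direction $v/\|v\|$. The opposite direction cannot occur, since all directions below are nonnegative and nonzero on $S$.

If a least squares step misses no energy of $x$ in the limit, Lemma 1 shows that all later errors tend to zero. We then say that the run has *succeeded*. The inductions below need only treat runs that have not yet succeeded.

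A *state* is a selected set $T=A\cup F$, where $A\subseteq S$ and $F$ is a block with direction $f$, such that for some $\omega>0$,
$$f=\omega x\ \text{ on }M:=S\setminus A,\qquad 0\le f\le\omega x\ \text{ on }A.$$
Let $q$ be the mass of $F$, which is also the mass of $M$. The indices of $J$ where $f\ne0$ are called *linked*. They come from earlier pools than $F$, so their directions vanish on $F$. Define
$$E=\|x_M\|^2,\quad e=\omega^2E,\quad \zeta=\|f_J\|,\quad \lambda=\frac q{1+q\zeta^2},\quad k=\frac1{1+\lambda e},$$
$$\sigma=\sqrt{kE},\quad \chi=\omega\sigma=\sqrt{ke},\quad \gamma=\frac{\chi\sigma}{1+q\zeta^2},\quad \psi_i(v)=v(i)+\langle f^{(i)},v_J\rangle\quad(i\in J).$$
Since $e+\zeta^2\le1$,
$$1-k=\lambda\chi^2=\frac{qe}{1+q\zeta^2+qe}\ge\frac{qe}{1+q}.\tag{1}$$

**Lemma 3.** *We have $\operatorname{LS}(T)=(x-q\gamma f)_A+\gamma1_F$, which is at least $kx$ on $A$. Its residual is*
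$$r=kx_M-\gamma(1_F+qf_J),\qquad\|r\|=\sigma.$$
*The direction $f'=r/\sigma$ satisfies $\|f'_M\|^2=k$ and $\|f'_J\|^2=1-k$. Also $\psi_i(f')=-\chi$ on $F$, and $\psi_i(f')=-\lambda\chi\psi_i(f)$ at linked indices. If $i$ is linked and $f^{(i)}=\omega_ix$ on $M$, then*
$$(B^*r)(i)=\sigma^2\big(\omega_i-\lambda\omega\psi_i(f)\big),\qquad (B^*f')(i)^2\le\omega_i^2E+\lambda\psi_i(f)^2.\tag{2}$$
*Finally, $e\le q<1/\sqrt2$ implies $\chi^2<1/2$.*

*Proof.* Since $q\gamma\omega=1-k$, the stated function has residual $r$. The values of $\psi_i$ follow by substitution. On $J$ we have $(B^*r)(i)=\langle f^{(i)},r_S\rangle+\psi_i(r)$. This vanishes on $F$, so (R1) applies, and $\|r\|^2=\langle x,r\rangle=kE$. It also gives the identity in (2). The inequality in (2) is Cauchy–Schwarz together with $k(1+\lambda e)=1$. For the last claim, (1) gives
$$\chi^2\le e-\frac{e^3}{1+e}=\frac12-\frac{(1-e)(1-2e^2)}{2(1+e)}.\qquad∎$$

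**Lemma 4.** *Let $D\subseteq M$ with $x_{M\setminus D}\ne0$, and let $F'$ be a block of mass $b'$ with direction $f'$. Put*
$$Q=\frac E{\|x_{M\setminus D}\|^2},\quad W=1+k(Q-1)+b',\quad \gamma'=\frac\sigma W,\quad g=\frac{(1+b')\chi}{1+q\zeta^2}.$$
*Then $\tilde x=\operatorname{LS}(T\cup D\cup F')$ equals $\gamma'$ on $F'$, $g\gamma'$ on $F$ and $Q\gamma'f'$ on $D$, and is at least $kx$ on $A$. Its residual $\tilde r$ satisfies $\|\tilde r\|^2=W\gamma'^2$ and $\tilde r_S=Q\gamma'f'_{M\setminus D}$. At the indices covered by (2), $B^*\tilde r=\gamma'B^*f'$. If $D=\emptyset$, then $\tilde x=\operatorname{LS}(T)+\frac{\sigma}{1+b'}1_{F'}$.*

*Proof.* The function $f'$ is nonzero on $F$ and at linked indices. Hence $F'$ comes from later pools, and the directions of those indices vanish on $F'$.

The formulas of Lemma 3 also hold for $T\cup D$, with the same $q$ and with $E/Q$ in place of $E$. Its residual $r_*$ thus has norm $\sigma_*$ with $\sigma^2/\sigma_*^2=1+k(Q-1)$. Let $\pi=b'/W$, so that $(1-\pi)\sigma_*^2=\gamma'\sigma$. The function
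$$\pi\operatorname{LS}(T)+(1-\pi)\operatorname{LS}(T\cup D)+\gamma'1_{F'}$$
has residual $(1-\pi)r_*-\gamma'1_{F'}$. Its correlations vanish on $T\cup D$. They vanish on $F'$ because $\langle r,r_*\rangle=\sigma_*^2$. So this function is $\tilde x$, and each assertion follows by substituting Lemma 3. ∎

### B. Proof of Theorem 1(a)

Here $b<1/\sqrt2$ and $\frac12\le\mu^2<1/(b+b^3)$. Call a state *$t$-regular* if:

- $x\ge t$ on $A$, $x\le t$ on $M$, and $\omega t\le1$;
- every linked index has $f^{(i)}=\omega_ix$ on $M$ with $0\le\omega_it\le1$, and $\psi_i(f)^2\le\frac12$.

Put $\omega'=k/\sigma$, so that $f'=\omega'x$ on $M$. In a $t$-regular state,
$$E\le qt^2,\quad e\le q,\quad \omega_i^2E\le q,\quad \chi^2<\tfrac12,\quad \frac1{\omega'^2}=\frac Ek\le\frac{bt^2}k\le(b+b^3)t^2.\tag{3}$$
Moreover $\|x-\operatorname{LS}(T)\|^2\le E+(q+q^2)\gamma^2\le2t^2$. It therefore suffices to show that $t$ decreases geometrically. Exact reconstruction of spread signals then follows from Lemma 1.

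By (R3), the first iteration gives a $1$-regular state with $f=x$ and no linked indices. Suppose inductively that the state is $t$-regular and that its linked indices form the blocks of the earlier iterations. Suppose also that each of these blocks has mass at least $q$ and that $f$ is constant on it.

*The current block leaves.* Its score is $\gamma\le\chi\sigma<\mu\sigma$.

*No earlier block returns.* Let $i$ lie in an earlier block $F_0$ of mass $q_0\ge q$. Put $\psi=\psi_i(f)$ and $\beta=1-\omega_i^2E\ge1-q$. Then $\psi=\langle1_{F_0}/q_0+f^{(i)}_J,f_J\rangle$, so Cauchy–Schwarz gives $\psi^2\le\zeta^2(\beta+1/q)$. If $\psi\ne0$, this and $\psi^2\le\frac12$ give
$$\frac\beta{\lambda\psi^2}\ge\beta\Big(\frac2q+\frac1{\beta+1/q}\Big).$$
The right side increases with $\beta$. At $\beta=1-q$ it equals
$$1+\frac{(2-q)(1-2q^2)}{q(1+q-q^2)}>1.$$
Thus $\lambda\psi^2<\beta$. By (2), the score of $i$ has magnitude less than $\mu\sigma$.

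*Correct indices stay.* On $A$ the score is at least $kx$, and $kt>\mu\sigma$ by (3). On $M$ the score is $\mu kx$.

By (R3), the next selected set is a state with direction $f'$ and a missing set contained in $M$. By Lemma 3 and $\lambda\chi<1$, it is $\min(t,1/\omega')$-regular and satisfies the induction hypothesis.

Now index the quantities by the iteration. We have $\zeta_{n+1}^2=1-k_n$ and $e_{n+1}\le k_n$, so (1) yields
$$k_{n+1}\ge1-\frac b{1+b}k_n.$$
Hence $\max(k_n,k_{n+1})\ge k_*:=\frac{1+b}{1+2b}$. By (3), $t_{n+2}^2\le(b/k_*)t_n^2$. Since $b<k_*$ is equivalent to $2b^2<1$, we may take $\rho=(b/k_*)^{1/4}$. ∎

### C. Proof of Theorem 1(b)

Here $b<2/3$. We show that each iteration ends in a regular state in which every linked index is of one of two types:
$$\text{(I)}\ \ |(B^*f)(i)|\le\tfrac12,\qquad\qquad\text{(II)}\ \ |(B^*f)(i)|\le1\ \text{ and }\ |\psi_i(f)|\le0.4.$$
The first iteration of STP$_1$ equals two iterations of HTP$_1$. By Appendix B it ends in a $t$-regular state with $t\le1$, and $B^*f=0$ at its linked indices. Consider now an iteration that starts from a $t$-regular state with the stated property.

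**Step 1: identification.** By (2), $|B^*f'|<1$ at all linked indices, and $|B^*f'|\le0.88$ at those of type (II). So (R3) gives $\Delta=D\cup F'$. Here $D\subseteq M$ has mass $d$, and $F'$ is a block with direction $f'$ and mass $b'=b-d$. We use the notation of Lemma 4.

We have $f\le1\le f'$ on $D$, and $f'\le1$ on $M\setminus D$. Therefore
$$e(1-1/Q)\le d\le k(1-1/Q),\qquad k/Q\le q-d.\tag{4}$$
Also $k\ge9/13>e$ and $e\ge\frac32(1/k-1)$. If $Q\le29/20$, then (4) would give
$$q\ge\frac{20k+9e}{29}\ge\frac{2\sqrt{270}-13.5}{29}>\frac23,$$
which is false. Using also $k/Q\le q-d\le b'$, we obtain
$$Q\ge\max(1.45,\,1.5k),\qquad W\ge1+k(Q-1+1/Q)\ge1+\tfrac98k>\tfrac{16}9.\tag{5}$$

**Step 2: pruning.** We have $g\le(1+b')\chi<1.18$. On $A$, $\tilde x\ge kt>\sigma>\max(1,g)\gamma'$. On $D$, $\tilde x\ge Q\gamma'>\gamma'$. Since $A\cup D$ has mass less than $b$, the cutoff can be taken to be $\max(1,g)\gamma'$, and $A$ is kept.

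Let $R_0,R_1,R_2$ be the discarded parts of $D,F,F'$. Their masses $p_0,p_1,p_2$ sum to $b$. Let $U_1,U_2$ be the kept parts of $F,F'$, with masses $q_1=q-p_1$ and $q_2=b'-p_2$. There are two cases.

- If $g\le1$, then $p_0=0$.
- If $g>1$, then $q_2=0$. Also $Qf'\le g$ on $R_0$, and $Qf'\ge g$ on $D\setminus R_0$, which has mass $p_1$.

Put $v=(x-Bu)/\gamma'$ and $\nu=\|v\|$. Then
$$v=\tilde r/\gamma'+Qf'_{R_0}+g(1_{R_1}+p_1f)+(1_{R_2}+p_2f'),\tag{6}$$
$$v_J=-g(1_{U_1}+q_1f_J)-(1_{U_2}+q_2f'_J).\tag{7}$$
The first term of (6) is orthogonal to the others, and the last two are orthogonal to each other. Put $V=gp_1\chi/k$, so that $gp_1f=Vf'$ on $M$. We get
$$\nu^2=(1+p_2)^2+k(Q-1)+q_2+g^2p_1(1+p_1)+Q(Q+2p_2+2V)\|f'_{R_0}\|^2.\tag{8}$$
In particular $\nu\ge1+p_2$ and $\nu^2\ge W+g^2p_1(1+p_1)$.

**Step 3: scores on $S$.** The score of the final selection, divided by $\gamma'$, is $z=u/\gamma'+B^*v$. On $S$ it equals $x/\gamma'-gq_1f-q_2f'$. Put $Z=Q+p_2+V$. Comparing with (6) on $M\setminus D$ shows that $z=Z\omega'x$ on $M$ and $z\ge Z\omega'x$ on $A$. By (6), $0\le v\le Z\omega'x$ on $S$, with equality on the right on $M\setminus D$. We claim that
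$$Z>\nu.\tag{9}$$

If $g\le1$, then $g^2p_1(1+p_1)\le\frac{25}9kV\le2QV$. Hence (8) gives
$$Z^2-\nu^2\ge(Q-1)(Q+1-k)-q_2.$$
By (5), the product is at least $0.45(2.45-29/30)>2/3>q_2$.

If $g>1$, then $\|f'_{R_0}\|^2\le k(1-1/Q)-p_1g^2/Q^2$. With $Y=b'+V$, (8) gives
$$\nu^2\le(1+b')^2+g^2p_1^2+k(Q-1)(Q+1+2Y).$$
On the other hand, $Z^2=(1+Y)^2+(Q-1)(Q+1+2Y)$. Now (9) follows from $k<1$ and $g^2p_1^2\le(1+b')V$.

**Step 4: scores on $J$.** We verify the hypothesis of (R3), namely $|z|<\nu$ on $U_2$, on $F$, and at linked indices.

On $U_2$ we have $z=\langle f',v\rangle$. Its magnitude is less than $\nu$, because $f'$ vanishes on $U_2$ and $v$ does not. If $g>1$, the same argument applies on $F$, where $z=\langle f,v\rangle$ and $q_1\ge q-d>0$. If $g\le1$, then $z=g(1+p_1)$ on $F$. In this case $k(Q-1)+q_2>d+q_2=p_1$, so (8) gives $z<\nu$.

For linked indices, put $h=\int_{R_0}Qf'\le gp_0$ and $H=1+p_2+h<2$. By (4),
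$$k(Q-1)\ge\frac d{1-d}\ge\frac{p_0}{1-p_0}+d-p_0.$$
If $p_0>0$, the last term of (8) is at least $h^2/p_0+2p_2h$, and $h^2/p_0+p_0/(1-p_0)\ge h^2+2h$. Since $d-p_0+q_2=p_1$, in all cases
$$\nu^2\ge H^2+p_1+g^2p_1(1+p_1).\tag{10}$$
By (6), Lemma 4 and $0\le f^{(i)}\le1$ on $M$, a linked index satisfies
$$|z(i)|\le(1+p_2)|(B^*f')(i)|+h+gp_1|(B^*f)(i)|.$$

For type (I), this is less than $H+gp_1/2$. That is at most $\nu$ by (10), because $Hg\le1+g^2$.

For type (II), it is at most $H'+gp_1$, where $H'=0.88(1+p_2)+h$. We have
$$(H'+gp_1)^2\le H'^2(1+p_1)+g^2p_1(1+p_1).$$
By (10), it suffices to show $p_1(H'^2-1)<H^2-H'^2$. The right side is at least $0.24H'$. The left side is nonpositive if $H'\le1$. Otherwise it is at most
$$2H'p_1(H'-1)\le2H'p_1(0.667-1.18p_1)<0.19H'.$$

By (R3), the new selected set thus has a block with direction $v/\nu$. By (9) and (3), it contains $A\cup D$. It is a state with $\omega^+=Z\omega'/\nu$, which splits $S$ at the level
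$$t^+=1/\omega^+<1/\omega'\le\sqrt{b+b^3}\;t.$$

**Step 5: the new linked indices.** By (7), each of them was linked before or lies in $F\cup U_2$. Its direction therefore has the required form on the new missing set. It remains to bound $\psi_i(v)/\nu$ and to find its type. We use $\nu>4/3$ and $\max(1,g)\le\frac34\nu$. The latter holds because $g\le\chi(1+p_2)\le\chi\nu$ when $g>1$.

*Previously linked indices.* By (7) and Lemma 3, $|\psi_i(v)|\le(gq_1+q_2)/\sqrt2\le0.4\nu$. Step 4 gives $|B^*v|<\nu$. These indices are of type (II).

*Indices in $R_1$.* Here $\psi_i(v)=q_2\chi-gq_1\zeta^2$. Each of the two terms is at most $\frac23\chi\le0.4\nu$. With Step 4, these indices are of type (II).

*Indices in $U_1$.* Here $-\psi_i(v)=g(1+q_1\zeta^2)-q_2\chi$ lies in $[-q_2\chi,(1+p_2)\chi]$, so $\psi_i(v)^2\le\nu^2/2$. Also $0\le(B^*v)(i)\le g(p_0+p_1)$. This is at most $\frac23\chi\nu$ if $g>1$, and at most $\frac{p_1}{1+p_1}\nu$ if $g\le1$. These indices are of type (I).

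*Indices in $U_2$.* Here $(B^*v)(i)=p_2\le\nu/2$, which gives type (I). Using $qg\chi=(1+b')(1-k)$, we find
$$-\psi_i(v)=1+q_2(1-k)-gq_1\chi=k-p_2(1-k)+gp_1\chi\in[0,\,k+gp_1\chi].$$
Cauchy–Schwarz, (5) and (1) give
$$\frac{\psi_i(v)^2}{\nu^2}\le\frac{k^2}W+\frac{p_1\chi^2}{1+p_1}\le\frac{k^2}{1+9k/8}+k(1-k)<\frac12.$$
The last inequality is equivalent to $18k^3-18k^2-7k+8>0$. The minimum of this cubic on $[0,1]$ exceeds $0.08$.

The induction is complete, and we may take $\rho=\sqrt{b+b^3}$. ∎

### D. Proof of Theorem 2

Let $i_0$ be the spike and $M=S\setminus\{i_0\}$. Normalize so that $\|x_M\|=1$. Then $x=1/\sqrt b$ on $M$ and $\|x\|^2=1/e$, where $e=1/(1+a^2)$. We always choose $e<\min(b,1)$. The first selection is then a state $T_1=\{i_0\}\cup F_1$ with $q=b$.

Let $r_j$ be the residual of $T_j$. Write $T_{j+1}=\{i_0\}\cup F_{j+1}$, where $F_{j+1}$ denotes any block of mass $b$ with direction $r_j/\|r_j\|$. Lemma 3 gives $\|r_j\|^2=k_j$ and the coefficient $\gamma_j$ on $F_j$, where
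$$k_1=\frac1{1+be},\quad k_{j+1}=1-\frac{bk_j}{1+b},\qquad \gamma_1=k_1\sqrt e,\quad\gamma_{j+1}=\frac{\sqrt{k_j}}{1+b}.$$
By (2), the correlations are as follows.

| Residual | $M$ | $F_1$ | $F_2$ | New pool |
|---|---|---|---|---|
| $r_1$ | $k_1/\sqrt b$ | $0$ | not yet selected | $\sqrt{k_1}$ |
| $r_2$ | $k_2/\sqrt b$ | $\sqrt e$ | $0$ | $\sqrt{k_2}$ |
| $r_3$ | $k_3/\sqrt b$ | $\sqrt e/(1+b)$ | $\sqrt{k_1}$ | $\sqrt{k_3}$ |

By Lemma 4,
$$\operatorname{LS}(T_j\cup F_{j+1})=\operatorname{LS}(T_j)+\gamma_{j+1}1_{F_{j+1}}.\tag{11}$$

*(a)* Here $b>1/\sqrt2$, so $k_*=\frac{1+b}{1+2b}<b$. At $e=1/(1+b)$, all $k_j$ equal $k_*$, and we have $e<k_*$ and $\gamma_1>\gamma_2=\gamma_3$. Take $e$ slightly smaller, such that $\mu\ne\gamma_1/\sqrt{k_1}$. Then
$$e<k_2<k_3<k_1<b,\qquad\gamma_1>\gamma_2>\gamma_3,\qquad\gamma_2/\sqrt{k_2}<\gamma_1/\sqrt{k_1}.$$
In each row of the table, the new pool outranks $M$.

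Suppose $\mu\sqrt{k_1}<\gamma_1$. Then an HTP step fixes $T_1$. STP identifies a block $F_2$ and discards it by (11), so $u=\operatorname{LS}(T_1)$. Thus STP also stays at $T_1$.

Suppose $\mu\sqrt{k_1}>\gamma_1$. The table shows that HTP steps act as
$$T_1\to T_2\to T_3\to T_2.$$
For STP we have $S^1=T_2$. From $T_2$ it identifies a block $F_3$, and from $T_3$ it identifies $F_2$. In both cases (11) and $\gamma_2>\gamma_3$ give $u=\operatorname{LS}(T_2)$, so the iteration ends in a state $T_3$. Hence both algorithms stall.

*(b)* Here $b>b_0$. For $e$ close to $\min(b,1)$ we have $k_1<b$ and $e(1+b+b^2)>1$. The second inequality is equivalent to $\gamma_1>\gamma_2$. So SP repeatedly identifies a block $F_2$ and discards it.

If also $b<1/\sqrt2$, then $k_1<b<k_*$, and so $k_2>k_*>b>e$. For $\mu\ge1$, STP has $S^1=T_2$. In the second row of the table, $M$ now outranks everything else. The run succeeds, and Lemma 1 gives exact reconstruction.

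*(c)* Under this hypothesis, Lemma 2 gives $\|G^*G-I\|=o(\theta)$. Repeat the first four HTP iterations, or the first two SP iterations, using the exact masses $(s-1)\theta^2$ and $s\theta^2$. All errors now have norm $o(\theta)$, so they tend to zero entrywise after rescaling.

The strict comparisons above therefore hold for every individual index, and no index of $M$ is selected. We get $S^2=S^1$ or $S^4=S^2$ as exact equalities of sets. Since $S^n$ determines $S^{n+1}$, the run is periodic from then on. ∎

### E. Proof of Theorem 3

For the first round, let $x_i=1$ on $S$ and $w=y/\|y\|$. Conditionally on $y$, the variables $\sqrt m\langle\varphi_i,w\rangle$ are independent standard normal variables off $S$. On $S$ they are distributed as $\sqrt m\|y\|/s+\xi_i-\bar\xi$, where the $\xi_i$ are independent standard normal variables with average $\bar\xi$. In probability,
$$\frac{\sqrt m\|y\|}s=\sqrt{m/s}+o(1)=\sqrt{2L}-\frac c{2\sqrt2}+o(1).\tag{12}$$

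For every $\varepsilon>0$, w.h.p. only $o(s)$ indices off $S$ exceed $\sqrt{2L}+\varepsilon$ in magnitude, while more than $s$ exceed $\sqrt{2L}-\varepsilon$. The first cutoff is thus $\sqrt{2L}+o(1)$. The fraction of $S$ that is missed tends to $q=\mathcal F(c/(2\sqrt2))$.

In the limit model, $b=1$ and $x=1$ on $S$. The first state $T=A\cup F$ has
$$k=\frac1{1+q^2},\qquad\sigma^2=\gamma=kq.$$
Its coefficients equal $k$ on $A$, and its correlations equal $k$ on $M$. We have $k>\sigma$ exactly when $q<b_0$, that is, when $c<c_*$.

*(a)* Let $k>\sigma$. In their second iterations, SP identifies all of $M$ and HTP$_1$ selects all of $S$.

For STP$_\mu$, the last selection of the first iteration has scores $\mu k$ on $M$, $k$ on $A$, $\mu\sigma$ on the new pool, and $\sigma^2<\mu\sigma$ on $F$. So $S^1$ misses only a subset $A'\subseteq A$, and its wrong indices have direction $f'$. Since $f'$ vanishes on $A$, the residual is $x_{A'}$.

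If this residual is nonzero, its correlations are $1$ on $A'$ and at most $\|x_{A'}\|<1$ in magnitude on $J$. The next identification therefore contains $A'$. In every case the run succeeds, and Lemma 1 gives exact reconstruction.

*(b)* Let $k<\sigma$. From $T$, both an identification step and an HTP step with $\mu\ge1$ select a block $F'$ of mass $1$ with direction $f'$. By Lemma 4,
$$\operatorname{LS}(T\cup F')=\operatorname{LS}(T)+\tfrac\sigma2\,1_{F'}.$$
Since $q>b_0$, we have $\sigma>1/2$, and so $\sigma/2<\gamma<k$. Pruning therefore returns $\operatorname{LS}(T)$, and SP stays at $T$.

Next, $\operatorname{LS}(F')=\frac\sigma2 1_{F'}$, with a residual of norm less than $1$. Its correlations are $1$ on $T$, $1-k/2$ on $M$, zero on $F'$, and less than $1$ in magnitude elsewhere. So HTP$_1$ alternates between $T$ and such blocks. STP repeatedly identifies $T$, prunes to $T$, and selects such a block. Every iterate misses a part of $S$ of mass at least $q>2/3$.

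*(c)* If $x$ is an $\ell_1$ minimizer, duality gives a vector $w$ with $\langle y,w\rangle=s$ and $\|\Phi^*w\|_\infty\le1$. By (12), the unit vector $\hat w=w/\|w\|$ satisfies
$$\sqrt m\,\|\Phi^*\hat w\|_\infty\le\sqrt{2L}-\frac c{2\sqrt2}+o(1).\tag{13}$$

Gordon's inequality [17] states that, for a standard Gaussian matrix $\Gamma$ with $m$ rows, a standard Gaussian vector $\xi$, and a finite set $\mathcal Z$ of vectors of norm $R$,
$$\mathbb E\min_{\|w\|=1}\max_{z\in\mathcal Z}\langle w,\Gamma z\rangle\ge\mathbb E\max_{z\in\mathcal Z}\langle\xi,z\rangle-R\sqrt m.$$
Let $\ell=\lceil sL^2\rceil$, and let $\mathcal Z$ consist of the vectors with $\ell$ nonzero entries, each equal to $\pm1/\ell$. The first term on the right is the expected average of the $\ell$ largest of $N$ Gaussian magnitudes, which is at least $\sqrt{2L}-o(1)$. Also $R\sqrt m=\sqrt{m/\ell}\to0$.

The minimum on the left is an $R$-Lipschitz function of $\Gamma=\sqrt m\,\Phi$. By Gaussian concentration, w.h.p. every unit vector $w$ has $\sqrt m\|\Phi^*w\|_\infty\ge\sqrt{2L}-o(1)$. This contradicts (13). ∎
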